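# A SHORT PROOF OF THE NG–QI–ZHOU BOUNDS FOR THE LARGEST EIGENVALUE OF AN IRREDUCIBLE NONNEGATIVE TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ng, Qi, and Zhou showed that their iterative method, applied to an irreducible nonnegative tensor from a positive starting vector, gives nondecreasing lower bounds and nonincreasing upper bounds for the largest eigenvalue. We obtain their theorem by two substitutions in one classical inequality between two sums. The proof uses no minimax theorem and no limit. The existence and uniqueness of the eigenvalue, which their statement takes as given, are proved separately and without a fixed point theorem.

**Key words.** nonnegative tensor, largest eigenvalue, Collatz bounds, iterative method

**AMS subject classifications.** 15A18, 15A69, 65F15

## 1. Introduction.

Fix integers $m\ge 2$ and $n\ge 1$. A nonnegative tensor of order $m$ and dimension $n$ is an array

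$$\mathcal A=(A_{i_1i_2\dots i_m}),\qquad A_{i_1i_2\dots i_m}\ge 0,\qquad 1\le i_1,\dots,i_m\le n.$$

Its $i$th *row* consists of the entries with first index $i$. For a vector $x$ with $n$ components, put

$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n A_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad (x^{[\alpha]})_i=x_i^\alpha. \tag{1.1}$$

Inequalities between vectors, strict or not, are meant in every component.

DEFINITION 1.1. *A complex number $\lambda$ is an eigenvalue of $\mathcal A$, with eigenvector $x\in\mathbb C^n\setminus\{0\}$, if $\mathcal Ax^{m-1}=\lambda x^{[m-1]}$.*

This notion goes back to Qi [10] and Lim [7]. We take it, and the next one, in the form used by Chang, Pearson, and Zhang [1].

DEFINITION 1.2. *A nonnegative tensor $\mathcal A$ is irreducible if, for every nonempty proper subset $I$ of $\{1,\dots,n\}$, it has an entry $A_{ii_2\dots i_m}>0$ with $i\in I$ and $i_2,\dots,i_m\notin I$.*

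Ng, Qi, and Zhou [8] carried the method of Collatz [3] over to such tensors. Their main result [8, Theorem 2.4], which is Theorem 2.3 below, makes two assertions: the intervals computed by the method are *nested*, and each of them *encloses* the largest eigenvalue.

Earlier treatments use a different argument for each assertion. In [8], three lemmas and a computation with the normalized iterates give nesting, while enclosure is quoted from the minimax theorem of [1]. Friedland, Gaubert, and Han [4, Corollary 4.2] derive the minimax theorem from a result of Nussbaum. The theorem can also be assembled from the work of Gaubert and Gunawardena on monotone homogeneous maps [5, sections 2.2–2.4]. There, nesting is the invariance of slice spaces, and enclosure follows from the limiting growth rate of the iterates.

Here both assertions, in both directions, are read off from the single inequality (2.1). It compares the current iterate with a second vector. Choosing the next iterate gives nesting, and choosing the eigenvector gives enclosure.

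The ingredients are classical. Inequality (2.1) restates the comparison that makes monotone homogeneous maps nonexpansive; see Gunawardena and Keane [6], [5, section 2.2], and [4, section 2]. Comparing two vectors at an extremal coordinate is a standard device of Perron–Frobenius theory. It is used for tensors in [1], as is the zero-set argument of Lemma 2.1. Our contribution is the shorter arrangement. No result from the literature is used in the proofs.

Section 2 contains the whole proof of the theorem. Section 3 shows that the eigenvalue in its hypothesis exists, is unique, and is the largest. Section 4 closes with some remarks.

## 2. The iterative method.

For $x>0$, define the quotients

$$q_i(x)=\frac{(\mathcal Ax^{m-1})_i}{x_i^{m-1}},\qquad 1\le i\le n.$$

They do not change when $x$ is multiplied by a positive number. We need two observations.

LEMMA 2.1. *Let $\mathcal A$ be an irreducible nonnegative tensor. If $v\ge0$, $v\neq0$, and $\mathcal Av^{m-1}\le\mu v^{[m-1]}$ for a real number $\mu$, then $v>0$.*

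*Proof.* The set $I=\{i:v_i=0\}$ is proper. If it were nonempty, Definition 1.2 would give an $i\in I$ with $(\mathcal Av^{m-1})_i>0=\mu v_i^{m-1}$. $\square$

LEMMA 2.2. *Let $\mathcal A$ be a nonnegative tensor with no zero row. Let $x,z>0$ and $t_j=(z_j/x_j)^{m-1}$. Then, for every $i$,*

$$\min_j t_j\ \le\ t_i\,\frac{q_i(z)}{q_i(x)}\ \le\ \max_j t_j. \tag{2.1}$$

*Proof.* The middle expression equals $(\mathcal Az^{m-1})_i/(\mathcal Ax^{m-1})_i$. By (1.1), each term of this numerator is the corresponding nonnegative term of the denominator times $(t_{i_2}\cdots t_{i_m})^{1/(m-1)}$. This factor lies between $\min_jt_j$ and $\max_jt_j$. $\square$

THEOREM 2.3 (Ng, Qi, and Zhou [8]). *Let $\mathcal A$ be an irreducible nonnegative tensor, and let $\lambda_0>0$ be an eigenvalue with a nonnegative eigenvector. Given any $x^{(0)}>0$ and any norm, set*

$$y^{(k)}=\mathcal A(x^{(k)})^{m-1},\qquad x^{(k+1)}=\frac{(y^{(k)})^{[\frac1{m-1}]}}{\big\|(y^{(k)})^{[\frac1{m-1}]}\big\|},\qquad k\ge0.$$

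*Then every $x^{(k)}$ is well defined and positive, and the numbers $\underline\lambda_k=\min_iq_i(x^{(k)})$ and $\bar\lambda_k=\max_iq_i(x^{(k)})$ satisfy*

$$\underline\lambda_1\le\underline\lambda_2\le\cdots\le\lambda_0\le\cdots\le\bar\lambda_2\le\bar\lambda_1.$$

*Proof.* The given eigenvector $u$ is positive by Lemma 2.1. Hence $\mathcal Au^{m-1}=\lambda_0u^{[m-1]}>0$, so $\mathcal A$ has no zero row, and all iterates are defined and positive. We apply (2.1) twice with $x=x^{(k)}$.

First take $z=(y^{(k)})^{[\frac1{m-1}]}$. Then $t_i=q_i(x)$ and $q_i(z)=q_i(x^{(k+1)})$, so (2.1) reads

$$\underline\lambda_k\le q_i(x^{(k+1)})\le\bar\lambda_k\qquad\text{for all } i.$$

Thus $\underline\lambda_k\le\underline\lambda_{k+1}$ and $\bar\lambda_{k+1}\le\bar\lambda_k$.

Next take $z=u$, so that $q_i(z)=\lambda_0$. At an index where $t_i$ is smallest, (2.1) gives $q_i(x)\le\lambda_0$. At an index where $t_i$ is largest, it gives $\lambda_0\le q_i(x)$. Thus

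$$\min_iq_i(x)\le\lambda_0\le\max_iq_i(x), \tag{2.2}$$

that is, $\underline\lambda_k\le\lambda_0\le\bar\lambda_k$. $\square$

The two sequences are monotone and bounded, so they converge to a lower and an upper bound for $\lambda_0$. If they meet, after finitely many steps or in the limit, their common value is $\lambda_0$. This is [8, Theorem 2.5].

## 3. The largest eigenvalue.

The statement in [8] takes $\lambda_0$ as given, on the strength of the Perron–Frobenius theorem of [1], whose proof uses Brouwer's fixed point theorem. To leave nothing hidden in that hypothesis, we now prove the facts about $\lambda_0$ quoted in [8, Theorems 1.3 and 1.4]. We follow Wielandt's idea [11] of optimizing a Collatz bound, with the standard device of choosing an optimizer that has the fewest tight constraints.

THEOREM 3.1 (see [1]). *A nonzero irreducible nonnegative tensor $\mathcal A$ has an eigenvalue $\lambda_0>0$ with a positive eigenvector. No other eigenvalue has a nonnegative eigenvector, every eigenvalue $\lambda$ satisfies $|\lambda|\le\lambda_0$, and*

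$$\max_{x>0}\min_iq_i(x)=\lambda_0=\min_{x>0}\max_iq_i(x). \tag{3.1}$$

*Proof.* Consider the pairs $(\mu,v)$ with $\mu\ge0$, $v\ge0$, $\sum_iv_i=1$, and $\mathcal Av^{m-1}\le\mu v^{[m-1]}$. They form a closed set, which is nonempty because any positive $v$ with sum one qualifies for large $\mu$. As $v$ ranges over a compact set, $\mu$ attains a least value $\lambda_0$. Among the nonzero vectors $u\ge0$ with

$$\mathcal Au^{m-1}\le\lambda_0u^{[m-1]}, \tag{3.2}$$

choose one for which the set $I$ of rows with equality has the fewest elements. Then $u>0$ by Lemma 2.1. Also $I\ne\emptyset$, since otherwise $\lambda_0$ could be lowered to $\max_iq_i(u)$.

Suppose that $I$ is proper. Multiply every $u_j$ with $j\notin I$ by a factor slightly less than one. The rows of (3.2) outside $I$ stay strict by continuity. In each row in $I$, the right side is unchanged and the left side does not increase. By Definition 1.2, at least one of these left sides strictly decreases. The new vector satisfies (3.2) with fewer equalities, a contradiction. Hence $\mathcal Au^{m-1}=\lambda_0u^{[m-1]}$, and $\lambda_0>0$ because $\mathcal A\ne0$ and $u>0$.

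The proof of (2.2) applies to every $x>0$ and does not use uniqueness of $\lambda_0$. Equality holds at $x=u$, which gives (3.1). If an eigenvalue $\lambda$ has an eigenvector $v\ge0$, then $\lambda$ is real and $v>0$ by Lemma 2.1. Now (2.2) at $x=v$ gives $\lambda=\lambda_0$.

Finally, let $\lambda$ be any eigenvalue, with eigenvector $w$. Scale $w$ so that $|w_j|\le u_j$ for all $j$, with equality at some index $i$. Then

$$|\lambda|\,u_i^{m-1}=|(\mathcal Aw^{m-1})_i|\le(\mathcal Au^{m-1})_i=\lambda_0u_i^{m-1}.\qquad\square$$

## 4. Conclusions.

The four families of inequalities in Theorem 2.3 all come from one termwise comparison of two sums. The argument in [8] was already short once its quoted results were granted, and the savings here are three:

1. The minimax theorem is a consequence of the proof instead of an input to it, and no growth rate or separate comparison lemma takes its place.
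2. Nesting requires no computation with norms and no second argument for the upper bounds. It is (2.1) itself with $t_i=q_i(x)$.
3. Positivity of the iterates is read off from the eigenvalue equation, so no lemma on the row sums of irreducible tensors is needed.

Irreducibility enters the proof of Theorem 2.3 only to show that $u>0$. The same proof therefore covers every nonnegative tensor that has an eigenvalue $\lambda_0>0$ with a positive eigenvector.

The theorem does not assert that the bounds tend to $\lambda_0$, and they need not. In an example of Pearson [9], $m=n=3$ and the only nonzero entries are

$$A_{122}=A_{133}=A_{211}=A_{311}=1.$$

Starting from $(1,1,1)^T$, the iterates alternate between multiples of $(\sqrt2,1,1)^T$ and $(1,1,1)^T$. Thus $\underline\lambda_k=1$ and $\bar\lambda_k=2$ for all $k$, whereas $\lambda_0=\sqrt2$. As Pearson notes, this also refutes the remark after [8, Theorem 2.5] that the iterates always converge. Convergence under primitivity assumptions is studied in [2, 4].
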